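# A Short Proof of the Busy Period Bound on Worst-Case Deadline Failure Probability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Busy periods reduce deterministic fixed-priority analysis to one release time pattern, but this reduction is unsafe when execution times are random. Liu, Jiang, Mu, Yi and Guan recently bounded the *Worst-Case Deadline Failure Probability* (WCDFP) by considering several starting points of the busy period. Their setting is one preemptive processor, sporadic tasks with constrained deadlines, independent execution times that are identically distributed within each task, and abortion of jobs at their deadlines. In the same setting, we give a self-contained proof of their main theorem from three short lemmas. The proof passes through a product bound that is never larger than theirs and is sometimes strictly smaller.

## I. Introduction

Probabilistic real-time analysis describes execution times by distributions and asks how likely a job is to miss its deadline. For a sporadic task, the answer must cover every legal choice of release times. The largest such probability is the task's WCDFP.

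With deterministic execution times, it suffices to study the busy period that begins when all tasks release together [1]. Chen et al. [2] showed that this can underestimate the WCDFP. Liu et al. [3] then gave a bound that is still computed from the simultaneous release alone, but charges for each possible starting point of the busy period. Their derivation, the only one we know, takes eighteen lemmas and four intermediate theorems. It estimates each starting point in two different ways, and then combines the estimates by optimizing a recurrence for ratios of probabilities.

This paper proves the same bound under the same assumptions, which are listed in Section II. We work with one kind of event, an *overload*: from a given time onward, the released work stays ahead of the elapsed time. The proof has three steps.

1. A deadline miss forces an overload from one of a fixed list of starting points.
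2. An overload is at most as likely as an equally long busy period under simultaneous release.
3. The probability of avoiding all these overloads is at least the product of the probabilities of avoiding each.

Only the first step involves the scheduler. No separate interference analysis or optimization is needed, and no outside result is used.

## II. System Model and Definitions

We use the model of [3]. All times and durations are integers. Tasks $\tau_1,\dots,\tau_n$ share one processor and are listed from highest to lowest priority. Task $\tau_i$ has a minimum inter-arrival time $T_i$, a relative deadline $D_i$ with $1\le D_i\le T_i$, and a random execution time $\mathcal C_i$. Its $y$-th job $\tau_{i,y}$ has execution time $\mathcal C_{i,y}$, distributed as $\mathcal C_i$. All the $\mathcal C_{i,y}$ are mutually independent.

A *release time pattern* $\xi$ fixes all release times, with consecutive releases of $\tau_i$ at least $T_i$ apart. A job of $\tau_i$ released at $a$ has deadline $a+D_i$.

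A job is *unfinished* at $t$ if it has received less than its execution time before $t$. It is *pending* at $t$ if it is unfinished at $t$, was released at or before $t$, and has its deadline after $t$. During $[t,t+1)$ the processor executes the highest-priority job pending at $t$, if there is one. A job that is unfinished at its deadline *misses* the deadline and is aborted. Since $D_i\le T_i$, a task never has two pending jobs.

**Definition 1.** The WCDFP of task $\tau_k$ is
$$\mathrm{WCDFP}_k=\sup_{\xi}\,\sup_{x\ge1}\ \mathbb P(\tau_{k,x}\text{ misses its deadline under }\xi).$$

## III. Review of Existing Results

Fix $k$. Suppose that one job of $\tau_k$ is released at time $0$, and that all higher-priority tasks release periodically from time $0$. For $t\ge1$, the work released in $[0,t)$ is
$$\mathcal W(t)=\mathcal C_{k,1}+\sum_{i<k}\ \sum_{y=1}^{\lceil t/T_i\rceil}\mathcal C_{i,y}.$$
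The bound of [3] uses two quantities derived from $\mathcal W$:
$$\rho=\min_{1\le t\le D_k}\mathbb P(\mathcal W(t)>t),\qquad \mathrm{BW}=\min\{t\ge1:\mathcal W(t)\le t\},$$
where $\min\varnothing=\infty$. The busy period length $\mathrm{BW}$ counts the full execution time of each job. It is written $\mathrm{BW}^{\xi^*}$ in [3] and is computed by convolution in Section IV-C of that paper.

By definition, $\mathrm{BW}>L$ exactly when $\mathcal W(t)>t$ for all $1\le t\le L$. In particular,
$$\mathbb P(\mathrm{BW}>L)\le\rho\qquad\text{for all }L\ge D_k.\tag{1}$$

Put $n_k=1$ and $n_i=\lceil (D_i+\dots+D_{k-1})/T_i\rceil$ for $i<k$, and let
$$I=\{(i,j):1\le i\le k,\ 1\le j\le n_i\},\qquad L_{i,j}=(j-1)T_i+D_k.$$
Let $B_1=\{(i,j)\in I:\mathbb P(\mathrm{BW}\ge L_{i,j})<\rho\}$ and $m=|I\setminus B_1|$. The main theorem of Liu et al. [3, Theorem 5] states that
$$\mathrm{WCDFP}_k\le\sum_{(i,j)\in B_1}\mathbb P(\mathrm{BW}\ge L_{i,j})+1-(1-\rho)^m.\tag{2}$$

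To obtain the term $1-(1-\rho)^m$, Lemma 15 of [3] treats two conditions at a starting point $\eta$ as independent:

- **C-1:** no higher-priority job released before $\eta$ executes after $\eta$.
- **C-2:** for every $t\in(0,D_k]$, the analyzed job and the first $\lceil t/T_i\rceil$ jobs of each $\tau_i$, $i<k$, released at or after $\eta$ have total execution time above $t$.

Abortion can make these conditions dependent. Take $k=3$, all periods equal to $10$, and $(D_1,D_2,D_3)=(2,3,4)$. Let $\mathcal C_1$ be uniform on $\{1,2\}$, $\mathcal C_2=2$ and $\mathcal C_3=1$. Then $B_1=\varnothing$, so the lemma applies to every starting point. Release $\tau_2$ at time $0$, and $\tau_1,\tau_3$ at $\eta=1$. If $\mathcal C_{1,1}=1$, the job of $\tau_2$ resumes at time $2$. Otherwise it is aborted without resuming. So C-1 is the event $\mathcal C_{1,1}=2$. Condition C-2 reads $3+\mathcal C_{1,1}>4$, which is the same event, of probability $1/2$.

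The bound (2) is nevertheless correct. We avoid this dependence by defining our events through released work instead of executed work.

## IV. New Analysis

Fix a release time pattern and a job $J$ of $\tau_k$, with release time $r$ and deadline $d=r+D_k$. From now on only the execution times are random.

### A. Preparation

Call $J$ and the jobs of $\tau_1,\dots,\tau_{k-1}$ *relevant*. Let $A(s,v)$ be the sum of the full execution times of the relevant jobs released in $[s,v)$.

**Definition 2.** For $s<u$, the *overload* from $s$ to $u$ is the event
$$O(s,u)=\{A(s,v)>v-s\ \text{ for all }v\in(s,u]\}.$$

This event is determined by the execution times of the jobs released in $[s,u)$. For $s<u<w$ we have
$$O(s,u)\cap O(u,w)\ \subseteq\ O(s,w)\ \subseteq\ O(s,u).\tag{3}$$
The first inclusion holds because $A(s,v)=A(s,u)+A(u,v)$ for $v>u$. The second is immediate.

### B. Bounding the Number of Starting Points

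Let $\eta_{k,1}=r$. For $(i,j)\in I$ with $i<k$, let $\eta_{i,j}$ be the $j$-th latest release of $\tau_i$ strictly before $r$, if it exists. Let $S$ be the set of these times. It is not random, and the spacing of releases gives
$$d-\eta_{i,j}\ge L_{i,j}.\tag{4}$$
The next proof is a variant of the backward construction of [2], which is also used in [3].

**Lemma 1.** *If $J$ misses its deadline, then $O(s,d)$ holds for some $s\in S$.*

*Proof.* Put $J_0=J$, $a_0=r$ and $a_{-1}=d$. Given a job $J_q$ released at $a_q$, consider the jobs of higher priority than $J_q$ that were released before $a_q$ and are pending at $a_q$. If there are none, stop. Otherwise let $J_{q+1}$ be an earliest-released one, and let $a_{q+1}$ be its release time. Priorities rise strictly, so the chain stops at a job $J_p$ of some task $\tau_i$. Set $s=a_p$.

First we show that $s\in S$. If $p=0$, then $s=r$. Otherwise $J_1,\dots,J_p$ belong to distinct tasks among $\tau_i,\dots,\tau_{k-1}$. For $q\ge1$, the gap $a_{q-1}-a_q$ is less than the relative deadline of $J_q$. So if $s$ is the $j$-th latest release of $\tau_i$ before $r$, then
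$$(j-1)T_i\le r-s<D_i+\dots+D_{k-1}.$$
Hence $j\le n_i$ and $s=\eta_{i,j}$.

Next we show that $O(s,d)$ holds. The intervals $[a_q,a_{q-1})$, $0\le q\le p$, partition $[s,d)$. Job $J_q$ is pending throughout $[a_q,a_{q-1})$ and is unfinished at $a_{q-1}$. So at each time in this interval, the processor executes $J_q$ or a job of higher priority. If the executed job was released before $a_q$, it was pending at $a_q$. In that case $q<p$, and by the choice of $J_{q+1}$ the job was released no earlier than $a_{q+1}\ge s$. Thus the processor spends all of $[s,d)$ on relevant jobs released at or after $s$.

Now let $v\in(s,d]$. The relevant jobs released in $[s,v)$ have received $v-s$ units of service by time $v$. One of them, the job $J_q$ with $a_q<v\le a_{q-1}$, is unfinished at $v$. Therefore $A(s,v)>v-s$. ∎

### C. Bounding One Overload Based on the Length of Busy Period

The following comparison plays the role of [3, Lemma 5].

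**Lemma 2.** *For every $s\in S$, $\ \mathbb P(O(s,d))\le\mathbb P(\mathrm{BW}>d-s)$.*

*Proof.* Let $\mathcal W_s(t)$ be the total execution time of $J$ and, for each $i<k$, the first $\lceil t/T_i\rceil$ jobs of $\tau_i$ released at or after $s$. If $\tau_i$ has too few such jobs, use fresh independent copies of $\mathcal C_i$ for the missing terms. The whole sequence $(\mathcal W_s(t))_{t\ge1}$ then has the same distribution as $(\mathcal W(t))_{t\ge1}$.

Task $\tau_i$ releases at most $\lceil t/T_i\rceil$ jobs in $[s,s+t)$, so $A(s,s+t)\le\mathcal W_s(t)$. Hence $O(s,d)$ implies that $\mathcal W_s(t)>t$ for all $1\le t\le d-s$. This last event has probability $\mathbb P(\mathrm{BW}>d-s)$. ∎

## V. Bounding WCDFP

### A. Combining the Starting Points

The events $O(s,d)$ share jobs, so they need not be independent. The inclusions (3) let us cut the earlier overloads at the current starting point, which removes the overlap.

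**Lemma 3.**
$$\mathbb P\big(O(s,d)\text{ fails for all }s\in S\big)\ \ge\ \prod_{s\in S}\big(1-\mathbb P(O(s,d))\big).$$

*Proof.* For $u\in S$ define
$$N_u=\{O(s,d)\text{ fails for all }s\in S\text{ with }s<u\},$$
$$E_u=\{O(s,u)\text{ fails for all }s\in S\text{ with }s<u\}.$$
The two inclusions in (3) give, respectively,
$$N_u\cap O(u,d)\subseteq E_u\qquad\text{and}\qquad E_u\subseteq N_u.$$
The event $E_u$ is determined by jobs released before $u$, and $O(u,d)$ by jobs released at or after $u$. They are therefore independent, and
$$\mathbb P(N_u\cap O(u,d))\le\mathbb P(E_u)\,\mathbb P(O(u,d))\le\mathbb P(N_u)\,\mathbb P(O(u,d)).$$
Subtracting from $\mathbb P(N_u)$ gives
$$\mathbb P(N_u\setminus O(u,d))\ge\mathbb P(N_u)\big(1-\mathbb P(O(u,d))\big).\tag{5}$$
The event on the left is $N_{u'}$ for the next element $u'$ of $S$. If $u$ is the last element, it is the event in the lemma. Since $\mathbb P(N_{\min S})=1$, applying (5) to the elements of $S$ in increasing order proves the claim. ∎

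### B. The Upper Bound of WCDFP

**Theorem 1.** *In the model of Section II, every task $\tau_k$ satisfies*
$$\mathrm{WCDFP}_k\le 1-\prod_{(i,j)\in I}\mathbb P(\mathrm{BW}\le L_{i,j}).\tag{6}$$

*Proof.* By Lemmas 1, 3 and 2, in that order,
$$\mathbb P(J\text{ meets its deadline})\ge\prod_{s\in S}\mathbb P(\mathrm{BW}\le d-s).$$
For each $s\in S$, choose one pair $(i,j)$ with $s=\eta_{i,j}$. By (4), the factor for $s$ is at least $\mathbb P(\mathrm{BW}\le L_{i,j})$. Including the factors for the unchosen pairs of $I$ cannot increase the product. The resulting bound depends neither on $J$ nor on the release time pattern. ∎

**Theorem 2.** *In the model of Section II, for every task $\tau_k$ and every $B\subseteq I$,*
$$\mathrm{WCDFP}_k\le\sum_{(i,j)\in B}\mathbb P(\mathrm{BW}\ge L_{i,j})+1-(1-\rho)^{|I\setminus B|}.\tag{7}$$
*In particular, $B=B_1$ gives (2), the main theorem of [3].*

*Proof.* We show that the right side of (6) is at most that of (7). Since $L_{i,j}\ge D_k$, inequality (1) shows that the factors outside $B$ have product at least $(1-\rho)^{|I\setminus B|}$. Split off the factors in $B$ one at a time, using $1-xy\le(1-x)+(1-y)$ for $x,y\in[0,1]$. Each contributes $\mathbb P(\mathrm{BW}>L_{i,j})\le\mathbb P(\mathrm{BW}\ge L_{i,j})$. ∎

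The right side of (7) is nondecreasing in $\rho$, so $\rho$ may be replaced by any upper estimate in $[\rho,1]$, such as a Chernoff bound. The free choice of $B$ also covers the split in Algorithm 1 of [3], which always counts the pair $(k,1)$ in $m$.

## VI. Evaluations

The proof of Theorem 2 shows that (6) is never larger than (2). We compare the two bounds on small task sets with $k=2$ and $D_i=T_i$. Here $I=\{(1,1),(2,1)\}$ and $L_{1,1}=L_{2,1}=D_2$.

### A. The Example of [3]

Let $T_1=6$, $T_2=5$ and $\mathcal C_2=3$, and let $\mathcal C_1$ be uniform on $\{2,5\}$. Then $\mathbb P(\mathrm{BW}\le5)=\rho=1/2$ and $B_1=\varnothing$, so both bounds equal $3/4$.

As observed in [3], this value is attained when $\tau_1$ releases at times $0$ and $6$ and $\tau_2$ releases at time $4$. The job of $\tau_2$ then meets its deadline exactly when both jobs of $\tau_1$ are short.

### B. An Example Where the Bounds Differ

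Let $T_1=3$, $T_2=5$ and $\mathcal C_2=2$, and let $\mathcal C_1$ be uniform on $\{1,2,3\}$. For $t=1,\dots,5$, the values of $\mathbb P(\mathcal W(t)>t)$ are $1,1,\frac23,\frac89,\frac23$, so $\rho=2/3$. Also $\mathbb P(\mathrm{BW}\ge5)=2/3$, so $B_1=\varnothing$ and (2) gives $8/9=72/81$.

On the other hand, $\mathrm{BW}\le5$ exactly when $\mathcal C_{1,1}=1$ or $(\mathcal C_{1,1},\mathcal C_{1,2})=(2,1)$. This has probability $4/9$, so (6) gives $65/81$.

## VII. Related Work

The critical instant goes back to Liu and Layland [1]. Convolution-based analyses for random execution times were developed by Díaz et al. [4] and by Maxim and Cucu-Grosjean [5], among others. Chen et al. [2] refuted the probabilistic use of the critical instant and gave two safe replacements, based on carry-in and on inflation. Takahashi et al. [6] speed up the computation of the carry-in bound. The WCDFP under earliest-deadline-first scheduling is studied in [7].

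The closest work is that of Liu et al. [3]. The bound (2), the counts $n_i$ and the comparison with the simultaneous busy period are theirs. So is the plan of ordering the starting points and separating the jobs released before each one from those released after it. The present paper adds the formulation through overloads. It makes that separation valid, lets one estimate replace their two, and gives the product bound (6).

The probabilistic idea in Lemma 3 is classical. Cutting a path into independent earlier and later parts is standard for random walks [8, Ch. XII]. Overloads are also increasing events in the execution times, so Lemma 3 is an instance of Harris's correlation inequality [9], in its form for general independent variables [10]. The direct proof above does not need that inequality.

## VIII. Conclusions

We proved the busy period bound of [3] under its original assumptions. A chain of pending jobs turns a deadline miss into an overload. Each overload is compared with the simultaneous release, and the two inclusions (3) combine the overloads into a product. The resulting bound (6) uses only the distribution of $\mathrm{BW}$, and the bound of [3] follows from it by an elementary inequality.
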